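# Convergence exponents for the Metropolis-adjusted local linearization of Langevin diffusions

Claude

*Autonomous unpublished manuscript*

The local linearization of the Langevin diffusion on $\mathbb R^k$ is studied as a proposal in the Metropolis–Hastings algorithm. Suppose that the potential is a homogeneous polynomial of even degree $d\ge4$, with positive definite Hessian away from the origin, plus a term whose Hessian is of lower order. We show that from every starting point the total variation distance to the target after $n$ steps is $n^{-\kappa+o(1)}$. The exponent $\kappa$ is finite, does not depend on the time-step and is given by a minimax formula. It always exceeds $42.27\ldots$, and this constant is best possible. If $d\le6$ or $k\le2$, it depends on the degree alone, and equals $\frac32(14+3\sqrt{23})^2=1208.77\ldots$ for $d=4$ and $146.01\ldots$ for $d=6$. Multiplying the proposal variance by a constant $s$ gives geometric ergodicity for all these potentials if and only if $s\ge2/(\mathrm e-1)$.

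*Keywords:* critical depth; Langevin diffusions; local linearization; Metropolis–Hastings algorithm; polynomial ergodicity; weak Poincaré inequality

## 1. Introduction

This paper concerns Metropolis–Hastings algorithms whose proposals are obtained by discretizing the Langevin equation

$$\mathrm dX(t)=-\nabla H(X(t))\,\mathrm dt+\sqrt2\,\mathrm dW(t)\tag{1}$$

on $\mathbb R^k$, with target density $\pi\propto\exp(-H)$. For light-tailed targets the Euler scheme is unstable, and its Metropolis adjustment is not geometrically ergodic (Roberts and Tweedie 1996a). The local linearization of Ozaki (1992) was considered as an alternative by Stramer and Tweedie (1999a; 1999b) and Roberts and Stramer (2002).

Hansen (2003, Theorem 4.10) proved that the unadjusted local linearization is geometrically ergodic, for every time-step, on a class $\mathcal P_d^+$ of potentials with a convex polynomial leading term of degree $d$. In his Section 6 he reported, without the details, that the Metropolis adjustment destroys this property for $\pi(x)\propto\exp(-x^6)$. Partly for that reason he judged the approach unpromising.

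We ask how much is lost: *at what rate does the adjusted chain converge?* For $H\in\mathcal P_d^+$ with $d\ge4$, the answer is that its kernel $P$ satisfies

$$\|P^n(x,\cdot)-\pi\|_{tv}=n^{-\kappa+o(1)},\qquad 42.27<\kappa<\infty,$$

for every starting point, time-step and dimension (Theorem 4.3). So geometric ergodicity fails on the whole class, but the convergence is fast enough for a central limit theorem under a moment of order $2.05$. Theorem 4.6 shows that $\kappa$ is an explicit algebraic number depending only on $d$ when $d\le6$, when $k\le2$, or when the leading term is a sum of powers of linear forms. In Hansen's counter-example it is $146.01\ldots$. Theorem 4.7 shows that there is no uniform bound without convexity, and Theorem 5.1 finds the critical inflation of the proposal variance that restores geometric ergodicity.

The earlier results that we know of for such proposals decide whether geometric ergodicity holds, and give no rate when it fails. Durmus *et al*. (2017) treat higher-order modifications of the local linearization, and Roy and Zhang (2023) treat position-dependent variances that are bounded above and below. Tight polynomial rates are known for random walk and Langevin algorithms with *heavy-tailed* targets (Jarner and Tweedie 2003), where the exponent comes from the tail index. Here the tails are lighter than Gaussian, and the polynomial rate is produced by rejections.

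Several of our tools are borrowed. The minimax formula is a scale-invariant version of the critical depth in simulated annealing (Hajek 1988; Holley and Stroock 1988). The upper bound combines path arguments, as in Diaconis and Stroock (1991), with a weak Poincaré inequality (Röckner and Wang 2001; Andrieu *et al*. 2023). The lower bound is a conductance argument. It is related to the rejection criterion of Roberts and Tweedie (1996b) and to its quantitative form in Andrieu *et al*. (2023, Theorem 19).

## 2. The local linearization as a proposal

Let $H$ be twice continuously differentiable, and fix a time-step $h>0$. The local linearization of (1) has transition probabilities $N(\xi(x),\Sigma(x))$, where

$$\xi(x)=x-\int_0^h \mathrm e^{-v\nabla^2H(x)}\,\mathrm dv\,\nabla H(x),\qquad \Sigma(x)=2\int_0^h\mathrm e^{-2v\nabla^2H(x)}\,\mathrm dv .$$

A diffusion coefficient $\sigma$ in place of $\sqrt2$ is covered by replacing $H$ with $2H/\sigma^2$ and $h$ with $\sigma^2h/2$.

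For a positive continuous target density $\pi$ and a positive continuous proposal density $q$, the Metropolis–Hastings kernel is

$$P(x,\mathrm dy)=\frac{m(x,y)}{\pi(x)}\,\mathrm dy+\rho(x)\delta_x(\mathrm dy),\qquad m(x,y)=\min\{\pi(x)q(x,y),\,\pi(y)q(y,x)\}.\tag{2}$$

Here $\rho(x)<1$ is the rejection probability. The kernel acts as a self-adjoint contraction on $L^2(\pi)$.

**Definition 2.1.** *For $s>0$, let $q_s(x,\cdot)$ be the density of $N(\xi(x),s\Sigma(x))$, and let $P_s$ be the kernel (2) with $q=q_s$ and $\pi\propto\exp(-H)$. We call $P_1$ the adjusted local linearization.*

**Definition 2.2.** *Let $d\ge4$ be even. The class $\mathcal P_d^+$ consists of the potentials $H=p+r$, where $p$ is a homogeneous polynomial of degree $d$ with $\nabla^2p(x)$ positive definite for $x\ne0$, and $r$ is twice continuously differentiable with $\|\nabla^2r(x)\|=o(|x|^{d-2})$ as $|x|\to\infty$. The class $\mathcal H_d$ consists of the homogeneous polynomials $H=p$ of degree $d$, convex or not, that are positive away from the origin. In both cases $p$ is called the leading term of $H$.*

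The first class is Hansen's. We write $A(x)=\nabla^2p(x)$ and use Euler's identities

$$\langle\nabla p(x),x\rangle=d\,p(x),\qquad A(x)x=(d-1)\nabla p(x).\tag{3}$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. Polynomial ergodicity of Metropolis–Hastings kernels

In this section $P$ is any kernel of the form (2).

**Definition 3.1.** *The pair $(\pi,q)$ has homogeneous tails if there are continuous functions $p$ on $\mathbb R^k$ and $F$ on $\mathbb R^k\times\mathbb R^k$, positively homogeneous of a common degree $d>0$, such that*

$$-\log\pi(x)=p(x)+o(|x|^d),\qquad -\log\big(\pi(x)q(x,y)\big)=F(x,y)+o(|x|^d+|y|^d)$$

*as $|x|\to\infty$ and as $|x|+|y|\to\infty$, respectively. We also require that $F(x,y)\ge p(x)$ for all $x,y$, and that $F(x,0)>p(x)>0$ for $x\neq0$.*

Assume this, and put $G(x,y)=\max\{F(x,y),F(y,x)\}$. Then $G(x,y)\ge\max\{p(x),p(y)\}$. Hence for each $\varepsilon>0$ there is a $C$ such that, everywhere,

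$$C^{-1}\mathrm e^{-(1+\varepsilon)p}\le\pi\le C\mathrm e^{-(1-\varepsilon)p},\qquad C^{-1}\mathrm e^{-(1+\varepsilon)G}\le m\le C\mathrm e^{-(1-\varepsilon)G}.\tag{4}$$

The *height* of a finite path $x_0,\dots,x_l$, with $l\ge1$, is $\max_iG(x_{i-1},x_i)$. Let $\Gamma(x)$ be the infimum of the heights of the paths from $x$ to $0$. Then $\Gamma$ is positively homogeneous of degree $d$, it satisfies $p(x)\le\Gamma(x)\le G(x,0)$, and

$$\Gamma(x)=\inf_y\,\max\{G(x,y),\Gamma(y)\}.\tag{5}$$

For $x$ in a ball, the infimum in (5) can be restricted to a fixed compact set, because $G(x,y)\ge p(y)$. Uniform continuity of $G$ on compact sets then shows that $\Gamma$ is continuous. We define the *critical depth* as

$$\gamma=\max_{p(x)=1}\Gamma(x)-1\in[0,\infty).\tag{6}$$

Write $\bar\varphi$ for the Lebesgue average of a function $\varphi$ over the unit ball, and $\|\cdot\|_\pi$ and $\langle\cdot,\cdot\rangle_\pi$ for the norm and inner product of $L^2(\pi)$.

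**Lemma 3.2.** *If $(\pi,q)$ has homogeneous tails and $\beta>\gamma$, there is a $C$ such that, for all $\varphi\in L^2(\pi)$,*

$$\int(\varphi-\bar\varphi)^2\,\mathrm e^{-\beta p}\,\mathrm d\pi\le C\big(\|\varphi\|_\pi^2-\|P\varphi\|_\pi^2\big).$$

**Proof.** Choose $\gamma<\beta_1<\beta_2<\beta$. Each point of the compact surface $\{p=1\}$ is joined to $0$ by a path of height less than $1+\beta_1$. By repeating the point $0$ if necessary, we can take the number of steps to be even. The height remains below $1+\beta_1$ when all points of the path are moved slightly, so finitely many paths serve for the whole surface.

Now scale these paths. For every sufficiently large $x$ we obtain points $x_1,\dots,x_l$, with $x_l=0$ and with $l$ even and bounded independently of $x$, such that

$$G(y_{i-1},y_i)\le(1+\beta_1)p(x),\qquad i=1,\dots,l,$$

whenever $y_0=x$ and $|y_i-x_i|\le1$ for $i\ge1$. By (4),

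$$1\le C\mathrm e^{(1+\beta_2)p(x)}\,m(y_{i-1},y_i).$$

For the remaining bounded set of $x$, the last inequality holds with $l=2$ and $x_1=x_2=0$.

Since $l$ is even, the Cauchy–Schwarz inequality gives, for either choice of sign,

$$(\varphi(x)-\varphi(y_l))^2\le l\sum_{i=1}^l(\varphi(y_{i-1})\pm\varphi(y_i))^2 .$$

Put $D_\pm(x)=\int(\varphi(x)\pm\varphi(y))^2m(x,y)\,\mathrm dy$. Averaging each $y_i$, $i\ge1$, over its unit ball yields

$$(\varphi(x)-\bar\varphi)^2\le C\mathrm e^{(1+\beta_2)p(x)}\Big(D_\pm(x)+\int D_\pm(y)\,\mathrm dy\Big).$$

By (4), the function $\pi\exp((1+\beta_2-\beta)p)$ is bounded and integrable. Therefore

$$\int(\varphi-\bar\varphi)^2\mathrm e^{-\beta p}\,\mathrm d\pi\le C\int D_\pm(y)\,\mathrm dy\le2C\langle\varphi,(I\pm P)\varphi\rangle_\pi .$$

Finally, write $\varphi=\varphi_1+\varphi_2$, using the spectral projections of $P$ for $[0,1]$ and $[-1,0)$. Apply the last inequality to $\varphi_1$ with the minus sign and to $\varphi_2$ with the plus sign. Since $\varphi\mapsto\varphi-\bar\varphi$ is linear, the integral for $\varphi$ is at most

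$$C\langle\varphi,(I-|P|)\varphi\rangle_\pi\le C\langle\varphi,(I-P^2)\varphi\rangle_\pi .\qquad\square$$

**Theorem 3.3.** *If $(\pi,q)$ has homogeneous tails, then for every $x\in\mathbb R^k$,*

$$\lim_{n\to\infty}\frac{\log\|P^n(x,\cdot)-\pi\|_{tv}}{\log n}=-\frac1\gamma ,$$

*where $1/0=\infty$. Moreover, for each $\kappa'\in(0,1/\gamma)$ there is a $C$ such that*

$$|\pi(\psi P^n\varphi)-\pi(\psi)\pi(\varphi)|\le C(n+1)^{-\kappa'}\quad\text{whenever }|\varphi|,|\psi|\le1 .\tag{7}$$

**Proof.** *Upper bound.* Let $\beta>\gamma$. Suppose that $|\varphi|\le1$ and $\pi(\varphi)=0$, and put $v_n=\|P^n\varphi\|_\pi^2$. A variance is at most the mean square deviation from any constant. Lemma 3.2 applied to $P^n\varphi$ therefore gives, for $u>0$,

$$v_n\le C\mathrm e^{\beta u}(v_n-v_{n+1})+4\pi(p>u),$$

where we may take $C\ge1$. Thus $w_n=v_n-4\pi(p>u)$ satisfies $w_{n+1}\le(1-C^{-1}\mathrm e^{-\beta u})w_n$, and

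$$v_n\le\exp(-C^{-1}n\mathrm e^{-\beta u})+4\pi(p>u).$$

For $\varepsilon\in(0,1)$, (4) gives $\pi(p>u)\le C\mathrm e^{-(1-\varepsilon)u}$. The choice $\beta u=(1-\varepsilon)\log n$ then gives $v_n\le Cn^{-(1-\varepsilon)^2/\beta}$. For centred $\varphi$ and $\psi$, and $j=\lfloor n/2\rfloor$, we have

$$|\langle\psi,P^n\varphi\rangle_\pi|\le\|P^j\psi\|_\pi\|P^{n-j}\varphi\|_\pi ,$$

and (7) follows.

Fix $x$, and let $\nu(\mathrm dy)=\pi(x)^{-1}m(x,y)\,\mathrm dy$. Conditioning on the time of the first accepted move gives

$$P^n(x,\cdot)=\rho(x)^n\delta_x+\sum_{j=0}^{n-1}\rho(x)^j\,\nu P^{n-1-j}.\tag{8}$$

The density of $\nu$ with respect to $\pi$ is at most $q(y,x)/\pi(x)$. This is bounded in $y$, because

$$-\log q(y,x)=F(y,0)-p(y)+o(|y|^d)\to\infty\qquad\text{as }|y|\to\infty .$$

So (7) applies to each term of the sum in (8). Since $\rho(x)<1$, we obtain $\|P^n(x,\cdot)-\pi\|_{tv}=O(n^{-\kappa'})$.

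*Lower bound.* We may assume that $\gamma>0$. Let $0<\beta<\beta_1<\gamma$, and for $u\ge1$ put $S=\{\Gamma>(1+\beta_1)u\}$. The set $\{\Gamma>1+\beta_1,\ p<1\}$ is open and non-empty, and its dilation by $u^{1/d}$ lies in $S\cap\{p<u\}$. Hence

$$\pi(S)\ge c\,\mathrm e^{-(1+\varepsilon)u}.$$

If $y\in S$ and $y'\notin S$, then (5) gives $G(y,y')>(1+\beta_1)u$. By (4), for $\varepsilon<1/2$,

$$m(y',y)\le C\mathrm e^{-(1-2\varepsilon)(1+\beta_1)u}\,\mathrm e^{-\varepsilon(p(y)+p(y'))/2}.$$

By (8), $P^j(x,\cdot)\le\delta_x+C\pi$ for all $j$, and $x\notin S$ when $u$ is large. Summing the probabilities of entering $S$ in each of the first $n$ steps, we get

$$P^n(x,S)\le Cn\,\mathrm e^{-(1-2\varepsilon)(1+\beta_1)u}.$$

Take $\beta u=\log n$, and take $\varepsilon$ so small that $(1-2\varepsilon)(1+\beta_1)-\beta>1+\varepsilon$. For large $n$,

$$\pi(S)-P^n(x,S)\ge c\,n^{-(1+\varepsilon)/\beta}.$$

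Now let $\varepsilon\to0$ and $\beta\to\gamma$. $\square$

## 4. The convergence exponent of the adjusted local linearization

Put

$$a=\frac{d-2}{d-1}.$$

By (3), $x\mapsto ax$ is Newton's step for minimizing $p$ wherever $A(x)$ is invertible. We write $B=B_+-B_-$ for the decomposition of a symmetric matrix into its positive and negative parts.

**Lemma 4.1.** *Let $H\in\mathcal P_d^+\cup\mathcal H_d$ have leading term $p$. For all $h,s>0$, the pair $(\pi,q_s)$ has homogeneous tails, with the functions $p$ and*

$$F_s(x,y)=p(x)+\frac1{2s}\left(\langle A_+(x)(y-ax),\,y-ax\rangle+\frac{\langle A_-(x)x,x\rangle}{(d-1)^2}\right).\tag{9}$$

**Proof.** Let $B=\nabla^2H(x)$. For large $|x|$ we can write $\nabla H(x)=B\omega$, where

$$\omega=\frac{x}{d-1}+o(|x|),\qquad B_\pm=A_\pm(x)+o(|x|^{d-2}).\tag{10}$$

For $H\in\mathcal H_d$ this holds without error terms, by (3). For $H\in\mathcal P_d^+$, the matrix $B$ is positive definite with $\|B^{-1}\|=O(|x|^{2-d})$. Integration gives $|\nabla r(x)|=o(|x|^{d-1})$ and $r(x)=o(|x|^d)$. Hence $\nabla H(x)-Bx/(d-1)=o(|x|^{d-1})$, which proves (10).

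Use an orthonormal eigenbasis of $B$. If the $i$th eigenvalue is $\lambda$, the corresponding eigenvalue of $\Sigma(x)$ is $(1-\mathrm e^{-2h\lambda})/\lambda$, read as $2h$ when $\lambda=0$. It lies between $2h\mathrm e^{-2h|\lambda|}$ and $2h\mathrm e^{2h|\lambda|}$, so $\log\det\Sigma(x)=O(|x|^{d-2})$.

With $u=y-x$, the $i$th coordinate of $y-\xi(x)$ is $u_i+(1-\mathrm e^{-h\lambda})\omega_i$. Its contribution to $\langle\Sigma(x)^{-1}(y-\xi(x)),y-\xi(x)\rangle$ is

$$\frac{\lambda}{1-\mathrm e^{-2h\lambda}}\,u_i^2+\frac{2\lambda}{1+\mathrm e^{-h\lambda}}\,u_i\omega_i+\lambda\tanh(h\lambda/2)\,\omega_i^2 .$$

The three coefficients differ from $\lambda_+$, $2\lambda_+$ and $|\lambda|$ by bounded functions of $\lambda\in\mathbb R$. The contribution is thus

$$\lambda_+(u_i+\omega_i)^2+\lambda_-\omega_i^2+O(u_i^2+\omega_i^2).$$

Sum over $i$ and use (10). For every $\varepsilon>0$ there is then an $R$ such that

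$$|\log(\pi(x)q_s(x,y))+F_s(x,y)|\le\varepsilon(|x|^d+|y|^d)$$

for $|x|\ge R$ and all $y$. For $|x|\le R$ the left-hand side is $O(1+|y|^2)$. This proves the required asymptotics.

The function $F_s$ is continuous, homogeneous and at least $p(x)$. Finally, $F_s(x,0)>p(x)$ for $x\ne0$, because $\langle A_+(x)x,x\rangle\ge d(d-1)p(x)>0$. $\square$

For the rest of this section $s=1$ and $F=F_1$. We define

$$\kappa(p)=1/\gamma,$$

where $\gamma$ is given by (6) and (9). Neither $h$ nor $r$ enters this definition. If $A(x)$ is positive semidefinite, (3) gives

$$F(x,tx)=f(t)p(x),\qquad F(tx,x)=g(t)p(x),\tag{11}$$

with polynomials that depend only on the degree:

$$f(t)=1+\binom d2(t-a)^2,\qquad g(t)=t^d+\binom d2t^{d-2}(1-at)^2 .$$

Let $z=0.21750\ldots$ be the unique positive root of

$$\mathrm e^{-1-z}(6+4z+z^2)=2+z^2,\tag{12}$$

and put $\kappa_\infty=2/z^2=42.27\ldots$. The following elementary lemma is proved in the Appendix.

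**Lemma 4.2.** *Let $d\ge4$ be even.*

(a) *The polynomial $g$ is strictly increasing on $[0,\infty)$, and $g(a)>1$. Hence there is a unique $t_d\in(0,a)$ with $f(t_d)=g(t_d)$. We put*

$$\gamma_d=\binom d2(a-t_d)^2,\qquad\kappa_d=1/\gamma_d .$$

(b) *We have $\kappa_4=\frac32(14+3\sqrt{23})^2$ and $\kappa_6=146.01\ldots$. For all $d$ we have $\kappa_d>\kappa_\infty$ and $t_d>1-1.22/(d-1)$. As $d\to\infty$, $\kappa_d\to\kappa_\infty$.*

(c) *The number $\mu=-g'(t_d)/f'(t_d)$ exceeds $1.57$. The polynomial*

$$\Phi=\mu(f-1-\gamma_d)+(g-1-\gamma_d)$$

*satisfies $\Phi(t_d)=\Phi'(t_d)=0$ and $\Phi''\ge d(d-1)$ on $\mathbb R$. In particular, $\Phi\ge0$.*

**Theorem 4.3.** *Let $H\in\mathcal P_d^+\cup\mathcal H_d$ have leading term $p$. Then $0<\kappa(p)<\infty$, and for every $h>0$ and $x\in\mathbb R^k$,*

$$\|P_1^n(x,\cdot)-\pi\|_{tv}=n^{-\kappa(p)+o(1)}\qquad\text{as }n\to\infty .$$

*If $p$ is convex, and in particular if $H\in\mathcal P_d^+$, then $\kappa(p)\ge\kappa_d>\kappa_\infty$.*

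**Proof.** By Theorem 3.3 and Lemma 4.1, we need only show that $\gamma>0$, and that $\gamma\le\gamma_d$ when $p$ is convex.

Let $x$ minimize $p$ on the unit sphere. The function $y\mapsto p(y)-p(x)|y|^d$ is non-negative and vanishes at $x$, so $A(x)$ is positive definite. Hence $F(x,y)>p(x)$ for $y\ne ax$. At the remaining point, $F(ax,x)=g(a)p(x)>p(x)$. The continuous function $G(x,\cdot)$ tends to infinity, so it attains its minimum, and

$$\Gamma(x)\ge\min_yG(x,y)>p(x).$$

Thus $\gamma>0$.

Suppose that $p$ is convex, let $x\neq0$ be arbitrary, and consider the path $x,t_dx,\dots,t_d^{\,l}x,0$. By (11),

$$G(t_d^{\,i}x,t_d^{\,i+1}x)=(1+\gamma_d)\,t_d^{\,id}p(x).$$

For the last step, $G(t_d^{\,l}x,0)\to0$ as $l\to\infty$. So $\Gamma(x)\le(1+\gamma_d)p(x)$. $\square$

**Corollary 4.4.** *Let $H\in\mathcal P_d^+$, and let $(X_n)$ be the stationary chain with kernel $P_1$. If $\pi(|\varphi|^{2.05})<\infty$, then $n^{-1/2}\sum_{j=1}^n(\varphi(X_j)-\pi(\varphi))$ converges in distribution to a centred, possibly degenerate, Gaussian law.*

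**Proof.** By (7) and the Markov property, the strong mixing coefficients satisfy $\alpha(n)=O(n^{-42})$. Ibragimov (1962) proved the central limit theorem for stationary sequences that have a moment of order $2+\delta$ and satisfy $\sum_n\alpha(n)^{\delta/(2+\delta)}<\infty$. Take $\delta=1/20$, so that $\delta/(2+\delta)=1/41$. $\square$

**Remark 4.5.** *Why the exponents are large.* For $H\in\mathcal P_d^+$ and $x$ far from the origin, a typical proposal is close to $ax$. It is accepted with probability $\exp(-(g(a)-1+o(1))p(x))$. The gain in target density almost compensates for the improbability of the reverse move: for quartics, $g(a)-1$ is only $5/243$. A slight overshoot, to $t_dx$, removes this deficit, and the exponential cost of proposing it is quadratic in its size.

### 4.1. Exponents that depend only on the degree

The bound in Theorem 4.3 uses only radial moves. We now show that in many cases no other path improves on it.

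**Theorem 4.6.** *Let $H\in\mathcal P_d^+\cup\mathcal H_d$ have a convex leading term $p$. Then $\kappa(p)=\kappa_d$ in each of the following cases:*

(i) *$p(x)=\int\langle v,x\rangle^d\,\nu(\mathrm dv)$ for a finite measure $\nu$ on the unit sphere;*

(ii) *$d=4$ or $d=6$;*

(iii) *$k\le2$.*

*Consequently $\kappa_\infty$ is the infimum of the exponents over all the classes $\mathcal P_d^+$.*

Case (i) includes $|x|^d$ and all positive definite sums of $d$th powers of linear forms.

**Proof.** The last statement follows from (i), Theorem 4.3 and Lemma 4.2(b). For the rest, it suffices to find an $x\ne0$ such that

$$G(x,y)\ge(1+\gamma_d)p(x)\qquad\text{for all }y,\tag{13}$$

since then $\gamma\ge\gamma_d$.

Let $T$ be the symmetric $d$-linear form with $T(x,\dots,x)=p(x)$. Given $x$ and $y$, define a linear functional $\Lambda$ on polynomials of degree at most $d$ as follows: $\Lambda(t^j)$ is the value of $T$ at $j$ copies of $y$ and $d-j$ copies of $x$. Then

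$$\Lambda\Big(\prod_{i=1}^d(\alpha_i+\beta_it)\Big)=T(\alpha_1x+\beta_1y,\dots,\alpha_dx+\beta_dy).$$

Since $\langle A(u)v,v\rangle=d(d-1)T(u,\dots,u,v,v)\ge0$, we have

$$\Lambda(1)=p(x),\qquad\Lambda(f)=F(x,y),\qquad\Lambda(g)=F(y,x),$$

and also

$$\Lambda(\ell_1^{d-2}\ell_2^2)\ge0\qquad\text{for all affine functions }\ell_1,\ell_2 .\tag{14}$$

Products of this type describe the cone dual to the convex forms; see Reznick (2011). If $\Lambda(\Phi)\ge0$, then a weighted mean of $F(x,y)$ and $F(y,x)$ is at least $(1+\gamma_d)p(x)$, which gives (13). In cases (i) and (ii) we show that $\Lambda(\Phi)\ge0$ for all $x$ and $y$.

*Case* (i). The binary form $\tilde\Phi(u,w)=u^d\Phi(w/u)$ is non-negative, and

$$\Lambda(\Phi)=\int\tilde\Phi(\langle v,x\rangle,\langle v,y\rangle)\,\nu(\mathrm dv)\ge0 .$$

*Case* (ii). Put $\delta=t-t_d$. If $d=4$, then $\Phi$ is $\delta^2$ times a non-negative quadratic. That quadratic is a sum of squares of affine functions, so (14) applies.

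If $d=6$, then $g(t)=10.6t^6-24t^5+15t^4$, and $0.7786<t_6<0.7787$ by the Appendix. Write $\Phi=\sum_{j=2}^6\Phi_j\delta^j$. Lemma 4.2(c) gives $\Phi_2\ge15$. The other coefficients are Taylor coefficients of $g$:

$$\begin{aligned}\Phi_3&=212t_6^3-240t_6^2+60t_6\in(1.28,\,1.30),&\qquad\Phi_4&=159t_6^2-120t_6+15>17.95,\\ \Phi_5&=63.6t_6-24\in(25.5,\,25.6),&\Phi_6&=10.6 .\end{aligned}$$

With $\eta=\Phi_3/(4\Phi_2)\in(0,0.022)$ we have

$$\Phi=\Phi_2\,\delta^2(1+\eta\delta)^4+\delta^4(b_0+b_1\delta+b_2\delta^2),$$

where

$$b_0=\Phi_4-\tfrac32\Phi_3\eta>17.9,\qquad b_1=\Phi_5-\Phi_3\eta^2\in(0,25.6),\qquad b_2=\Phi_6-\tfrac14\Phi_3\eta^3>10.5 .$$

Since $b_1^2<4b_0b_2$, the last quadratic is a sum of squares, and (14) applies again.

*Case* (iii). By (i) and (ii), we may assume that $k=2$ and $d\ge8$. We will take $x$ to be a point of greatest centro-affine curvature on the curve $\{p=1\}$, and use a comparison of Sturm type.

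Parametrize the curve as $w(\theta)$, with $\det(w,w')$ a positive constant. Then $w''=-\chi w$ for a periodic function $\chi$, which is not identically zero. Differentiating $p(w)=1$ twice and using (3) gives

$$\langle A(w)w,w\rangle=d(d-1),\qquad\langle A(w)w,w'\rangle=0,\qquad\langle A(w)w',w'\rangle=d\chi .$$

In particular $\chi\ge0$. Shift and rescale $\theta$ so that $\chi\le\chi(0)=1$. Put $x=w(0)$, and write

$$w(\theta)=u(\theta)x+v(\theta)w'(0).$$

Then $v''=-\chi v$, $v(0)=0$ and $v'(0)=1$. Also $uv'-u'v=1$, so $x=v'w-vw'$. Convexity gives $u\le1$.

The set $\{|v|<u\}$ is the part of the curve that lies in a sector around $x$. It is therefore an arc containing $x$, and $|v|<1$ on it. We have $(v^2+v'^2)'=2vv'(1-\chi)$. So as $\theta$ moves away from $0$ in either direction, $v^2+v'^2\ge1$ for as long as $v'>0$. Hence $v'$ cannot vanish on the arc. Together with $v''=-\chi v$, this gives

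$$\sqrt{1-v^2}\le v'\le1\qquad\text{on }\{|v|<u\}.\tag{15}$$

Now write $y=Rw(\theta)$ with $R\ge0$, and put $t=Ru$ and $\eta=dR^2v^2/2$. Then

$$F(x,y)=f(t)+\eta,\qquad F(y,x)\ge R^d+\binom d2R^{d-2}(v'-aR)^2 .$$

To prove (13), we may suppose that $F(x,y)<1+\gamma_d$. By Lemma 4.2(b), $t>t_d>0.825$ and $\eta<\gamma_d<0.024$. It follows that $|v|<u$ and $R\ge t$. Using (15), Bernoulli's inequality and the monotonicity of $g$, we obtain

$$F(y,x)\ge(v')^d\,g(R/v')\ge(1-v^2)^{d/2}g(t)\ge(1-\eta/t^2)\,g(t).$$

Since $\Phi(t)\ge0$ and $f(t)<1+\gamma_d-\eta$, we have $g(t)\ge1+\gamma_d+\mu\eta$. Therefore

$$F(y,x)\ge1+\gamma_d+\frac{\eta}{t^2}\big(\mu(t^2-\eta)-1-\gamma_d\big)\ge1+\gamma_d ,$$

because $\mu(t^2-\eta)>1.57\,(0.825^2-0.024)>1.024$. This proves (13). $\square$

### 4.2. Non-convex potentials

Theorem 4.3 applies to $x_1^4+x_2^4-x_1^2x_2^2$, the potential for which Hansen (2003, Example 4.11) found exponentially large variances and doubted the ergodicity of the unadjusted scheme. The adjusted chain still converges at a polynomial rate. A uniform bound on the exponent, however, characterizes convexity.

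**Theorem 4.7.** *Let $p\in\mathcal H_d$, and let $L$ range over the invertible $k\times k$ matrices. If $p$ is convex, then $\inf_L\kappa(p\circ L)\ge\kappa_d$. Otherwise $\inf_L\kappa(p\circ L)=0$.*

**Proof.** The first statement follows from Theorem 4.3. For the second, choose $x$ such that $A=A(x)$ has a negative eigenvalue. Since $\langle Ax,x\rangle>0$, there is a $v$ with $\langle Ax,v\rangle=0$ and $\langle Av,v\rangle=-\langle Ax,x\rangle$. Then $w=x+v$ is linearly independent of $x$, with $\langle Aw,w\rangle=0$ and $\langle Ax,w\rangle>0$.

Let the first two columns of $L$ be $x$ and $Mw$. Complete them to a basis with vectors that do not depend on $M$, and let $M\to\infty$. The Hessian of $p\circ L$ at the first basis vector $e_1$ is $B=L^{\mathrm T}AL$. Its $(2,2)$ entry vanishes, so $\|B\|=O(M)$, whereas $|Be_1|\ge cM$. Since $B^2\le\|B\|(B_++B_-)$,

$$2\langle B_-e_1,e_1\rangle\ge\frac{|Be_1|^2}{\|B\|}-\langle Ax,x\rangle\to\infty .$$

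By (9), for the potential $p\circ L$ we have $\Gamma(e_1)\ge\langle B_-e_1,e_1\rangle/(2(d-1)^2)$. Meanwhile $p(Le_1)=p(x)$ is fixed. Hence the critical depth tends to infinity. $\square$

## 5. Other proposals

The kernel $P_s$ uses the local linearization of (1) with $\sqrt2$ replaced by $\sqrt{2s}$, that is, of the same diffusion at temperature $s$. The target is still $\pi$. Put

$$s_d=\frac{g(a)-a^d}{1-a^d}.$$

For example, $s_4=40/39$. In the Appendix we show that

$$1<s_d<\frac2{\mathrm e-1}=1.163\ldots,\qquad\lim_{d\to\infty}s_d=\frac2{\mathrm e-1}.\tag{16}$$

Let $V_2(x)=1+|x|^2$. A kernel $P$ is $V_2$-geometrically ergodic if there are $C$ and $\zeta<1$ such that $|P^n\varphi(x)-\pi(\varphi)|\le CV_2(x)\zeta^n$ for all $x$, all $n$ and all $|\varphi|\le V_2$.

**Theorem 5.1.** *Let $H\in\mathcal P_d^+$ and $h>0$. If $s>s_d$, then $P_s$ is $V_2$-geometrically ergodic. If $0<s<s_d$, then $P_s$ converges with a finite polynomial exponent, and so is not geometrically ergodic. Thus a fixed $s$ gives geometric ergodicity on all the classes $\mathcal P_d^+$, $d\ge4$, if and only if $s\ge2/(\mathrm e-1)$.*

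**Proof.** By (9), $F_s(x,ax)=p(x)$ and

$$F_s(ax,x)=\big(a^d+(1-a^d)s_d/s\big)\,p(x).$$

If $s<s_d$, the second value exceeds the first for $x\neq0$. As in the proof of Theorem 4.3, the critical depth is then positive, and Theorem 3.3 applies.

Suppose that $s>s_d$. By continuity and homogeneity there is a $\delta>0$ such that

$$F_s(x,y)-F_s(y,x)\ge\delta|x|^d\qquad\text{whenever }|y-ax|\le\delta|x| .$$

By Lemma 4.1, all such proposals are accepted when $|x|$ is large. The least eigenvalue of $\nabla^2H(x)$ tends to infinity, so $\Sigma$ is bounded and, by (10), $\xi(x)=ax+o(|x|)$. Hence $\rho(x)\to0$ as $|x|\to\infty$.

The drift of the proposal now passes to the adjusted chain, as in Stramer and Tweedie (1999b) and Durmus *et al*. (2017, Lemma 4.1). Indeed,

$$P_sV_2(x)\le1+|\xi(x)|^2+s\operatorname{tr}\Sigma(x)+\rho(x)V_2(x),$$

so $P_sV_2$ is locally bounded and $\limsup_{|x|\to\infty}P_sV_2(x)/V_2(x)\le a^2<1$. Since $m(x,y)/\pi(x)$ is positive and continuous, $P_s$ is irreducible and aperiodic, and compact sets are small. For such a kernel, geometric drift towards a small set implies $V_2$-geometric ergodicity (Meyn and Tweedie 1993, Theorem 15.0.1).

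The last statement follows from (16). $\square$

Implicit schemes offer another route to geometric ergodicity for light tails. Casella *et al*. (2011) treat one-dimensional targets. Dobson *et al*. (2026) treat the adjusted implicit midpoint rule for convex potentials whose leading term is radially symmetric. Theorem 5.1 does not require radial symmetry, but its proposal requires the Hessian.

**Remark 5.2.** For comparison, the Euler proposal $N(x-h\nabla H(x),2hI)$ gives exponent zero on $\mathcal P_d^+$. Since $|\nabla H(y)|\ge c|y|^{d-1}$ for large $y$, we have $m(y',y)\le C\pi(y)\exp(-cR^{2d-2})$ when $|y'|\le R<|y|$ and $R$ is large. The proposal density is bounded, so the lower bound argument of Theorem 3.3 applies to $S=\{|y|>R\}$. It gives

$$\pi(S)-P^n(x,S)\ge\exp(-CR^d)-CnR^k\exp(-cR^{2d-2}).$$

With $cR^{2d-2}=2\log n$, the distance to $\pi$ is at least $\exp(-C(\log n)^{d/(2d-2)})$ for large $n$. This decays more slowly than every power of $n$.

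## 6. Concluding remarks

On the classes $\mathcal P_d^+$ with $d\ge4$, replacing the Euler proposal by the local linearization raises the convergence exponent from zero to more than $42$, whatever the time-step and the dimension. Increasing the proposal variance by $17\%$ then gives geometric ergodicity. These statements are asymptotic in $n$. We have not estimated how the constants depend on the starting point, the time-step or the dimension.

When $k\ge3$ and $d\ge8$, the exponent is determined by (6) and (9) and is at least $\kappa_d$ for convex $p$. We do not know whether equality always holds outside case (i) of Theorem 4.6. We have also not treated the boundary value $s=s_d$, nor lower-order perturbations of a leading term whose Hessian fails to be positive definite.

## Appendix: Estimates for the polynomials $f$ and $g$

Put $\varepsilon=1/(d-1)\le1/3$ and $b=d-2$, so that $a=1-\varepsilon=b\varepsilon$. The leading coefficient of $g$ is $\alpha=\frac12(b^2+b+1+\varepsilon)$, and

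$$g'(t)=d\,t^{d-3}N_1(t),\qquad N_1(t)=\alpha t^2-b(b+1)t+\tfrac12b(b+1),$$

$$g''(t)=d(d-1)\,t^{d-4}N_2(t),\qquad N_2(t)=\alpha t^2-b^2t+\tfrac12b(b-1).$$

For $t=1-\tau\varepsilon$, expansion gives

$$f(t)=1+\tfrac12(1+\varepsilon)(\tau-1)^2,\qquad g(t)=t^{d-2}E_\varepsilon(\tau),$$

where $E_0(\tau)=1+\frac12(1+\tau)^2$ and

$$E_\varepsilon(\tau)=E_0(\tau)-\tfrac12\varepsilon(\tau^2+4\tau-1)-\tfrac12\varepsilon^2\tau(2-\tau-\tau\varepsilon).\tag{17}$$

Both subtracted terms are positive for $1\le\tau\le1.22$. Finally, $\log a^{d-2}=-1+\sum_{j\ge1}\varepsilon^j/(j(j+1))$, so

$$-1+\varepsilon/2\le\log a^{d-2}\le-1+\varepsilon/2+\varepsilon^2/4.\tag{18}$$

**Proof of Lemma 4.2.** (a) The discriminant of $N_1$ is $-b(b+1)(1+\varepsilon)<0$, so $g'>0$ on $(0,\infty)$. For $d=4$, $g(a)=248/243$. For $d\ge6$ we have $\varepsilon\le1/5$, and (17) and (18) give

$$\mathrm e\,g(a)\ge(1+\varepsilon/2)(3-2\varepsilon-\varepsilon^2/2)>2.8>\mathrm e .$$

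Thus $f-g$ is strictly decreasing on $[0,a]$, positive at $0$ and negative at $a$.

(b) For $d=4$,

$$f-g=\tfrac13(1-t^2)(11t^2-24t+11).$$

So $t_4=(12-\sqrt{23})/11$, which gives the stated value of $\kappa_4$. For $d=6$, with $v=t+1/t$,

$$f-g=\tfrac15t^2(1-t^2)(53v^2-120v+22).$$

So $t_6+1/t_6=(60+\sqrt{2434})/53$, which gives $t_6=0.7786322\ldots$ and $\kappa_6=146.01\ldots$.

Now let $d\ge8$, so that $\varepsilon\le1/7$. The left-hand side of (12) is decreasing in $z>0$, the right-hand side is increasing, and the root lies in $(0.21,0.22)$. Take $\tau=1+z/\sqrt{1+\varepsilon}$ and $t=1-\tau\varepsilon$. Then $1.19<\tau<1.22$ and $\tau\ge1+z-0.11\varepsilon$. Hence

$$\log t^{d-2}\le-(1-\varepsilon)\big(\tau+\tfrac12\tau^2\varepsilon\big)\le-\tau+\tfrac12\varepsilon+\tfrac12\tau^2\varepsilon^2\le-1-z+0.72\varepsilon .$$

For $\tau\ge1.19$ we have $\frac12(\tau^2+4\tau-1)\ge\frac34E_0(\tau)$. So (17) gives $E_\varepsilon(\tau)\le\mathrm e^{-0.75\varepsilon}E_0(1+z)$, and

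$$g(t)<\mathrm e^{-1-z}E_0(1+z)=1+z^2/2=f(t).$$

Therefore $t<t_d$ and $\gamma_d<z^2/2$.

We have now shown that $\kappa_d>\kappa_\infty$ for all $d$. Writing $t_d=1-\tau_d\varepsilon$, we deduce that

$$0<\tau_d-1<\frac{0.22}{\sqrt{1+\varepsilon}},\tag{19}$$

which gives the bound on $t_d$. For fixed $\tau\ge1$, as $d\to\infty$,

$$(f-g)(1-\tau\varepsilon)\to1+\tfrac12(\tau-1)^2-\mathrm e^{-\tau}E_0(\tau).$$

The limit is strictly increasing in $\tau$ and vanishes at $1+z$. Hence $\tau_d\to1+z$ and $\gamma_d\to z^2/2$.

(c) Since $g(t_d)>1$ and $E_\varepsilon(\tau_d)\le E_0(1.22)<3.47$, we have $t_d^{d-2}>1/3.47$. Direct calculation gives $N_1(a)=a(1-\varepsilon^2/2)$ and $N_1'(a)=-a(b-\varepsilon)$. By convexity of $N_1$,

$$N_1(t_d)\ge a\big(1-\varepsilon^2/2+(1-\varepsilon-\varepsilon^2)(\tau_d-1)\big).$$

Also $-f'(t_d)=d(\tau_d-1)$, and for $\varepsilon\le1/3$,

$$(1-\varepsilon^2/2)\sqrt{1+\varepsilon}\ge(1-\varepsilon/6)(1+0.45\varepsilon)\ge1+\varepsilon/4 .$$

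Using $a>t_d$ and (19), we obtain

$$\mu\ge t_d^{d-2}\Big(\frac{1-\varepsilon^2/2}{\tau_d-1}+1-\varepsilon-\varepsilon^2\Big)\ge\frac{4.54(1+\varepsilon/4)+1-4\varepsilon/3}{3.47}>\frac{5.47}{3.47}>1.57 .$$

The quadratic $N_2$ is positive at $0$ and at $1$, and its vertex lies between these points. So it is positive outside $[0,1]$. Its minimum is

$$\tfrac12b(b-1)-\frac{b^4}{4\alpha}\ge-\frac{b}{2(b^2+b+1)}\ge-\frac17 .$$

Hence $g''\ge-d(d-1)/7$ on $\mathbb R$, and $\Phi''\ge d(d-1)(\mu-1/7)\ge d(d-1)$. The identities $\Phi(t_d)=\Phi'(t_d)=0$ follow from the definitions. $\square$

**Proof of (16).** Lemma 4.2(a) gives $s_d>1$. From the definition of $g$,

$$s_d=\frac{2-\frac32\varepsilon^2+\frac12\varepsilon^3}{a^{2-d}-a^2}.$$

By (18), this tends to $2/(\mathrm e-1)$. The numerator is less than $2$. By (18) again, the denominator is at least

$$\mathrm e\,(1-\varepsilon/2-\varepsilon^2/4)-(1-\varepsilon)^2=\mathrm e-1+\varepsilon\big(2-\mathrm e/2-(1+\mathrm e/4)\varepsilon\big),$$

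which exceeds $\mathrm e-1$ for $0<\varepsilon\le1/3$. $\square$
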